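# Supervised Contrastive Learning with More Classes than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graf, Hofer, Niethammer and Kwitt showed that the supervised contrastive loss, summed over all mini-batches, is minimal exactly when $K$ balanced classes collapse to a regular simplex. This requires an embedding dimension $h\ge K-1$. We study the same loss in lower dimensions. First, every minimizer has collapsed classes, for all dimensions and class sizes. Second, for balanced classes and every $K\ge h+2$, we prove a strictly stronger lower bound. It is attained exactly when the classes collapse to a *sharp configuration*, such as a cross-polytope, the icosahedron, the $E_8$ roots or the minimal vectors of the Leech lattice. The bound holds at all temperatures if the batches are large enough, and for all batch sizes up to the sample size if the temperature is low enough. Both thresholds depend on $(h,K)$ only through the degree of an associated quadrature rule. We show that the batch size threshold must grow at least exponentially in this degree.

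## 1. Introduction

Supervised contrastive (SC) learning trains an encoder, with values on a sphere in $\mathbb R^h$, by comparing the samples in a mini-batch (Khosla et al., 2020). If the encoder can place its outputs freely, the geometry favored by the loss is the solution of a point configuration problem. Graf et al. (2021) solved this problem for $K\le h+1$ classes of equal size: each class collapses to a point, and these points form a regular simplex.

The condition on $K$ often fails, for instance when 1000 classes are embedded in 128 dimensions. Graf et al. leave this case open and compare it to the Thomson problem. There is also a difficulty that the Thomson problem does not have. The SC loss is not a sum of pair interactions, since all members of a batch meet inside one logarithm. Known energy bounds for spherical codes therefore do not apply to it directly. We obtain two insights into this regime.

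**Insight 1 (collapse).** Class collapse needs neither a large dimension nor balanced labels. Moving each class onto one of its own members, chosen at random, lowers the expected loss of every configuration that is not yet collapsed.

**Insight 2 (geometry).** The simplex bound is the degree one case of a family of bounds built on Levenshtein's quadrature. Outside a bounded range of batch sizes and inverse temperatures, the higher degree bounds are valid as well. They determine all minimizers whenever a sharp configuration of $K$ points exists. The exceptional range cannot be removed in general.

**Overview.** Section 2 fixes the setting and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 lists what remains open. Full proofs are in the supplementary material.

## 2. Preliminaries

We consider points $Z=(z_1,\dots,z_N)$ on the sphere $\mathbb S^{h-1}_\rho$ of radius $\rho>0$, with labels $Y=(y_1,\dots,y_N)\in[K]^N$. Every label is assumed to occur, and $Y$ is *balanced* if each occurs $N/K$ times. The temperature is $1/\rho^2$. For a measure $\nu$ we write $\nu(g)=\int g\,d\nu$. By $\sigma$ we denote the law of one coordinate of a uniform point of the unit sphere $\mathbb S^{h-1}$.

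### 2.1. Definitions

**Definition 1 (Supervised contrastive loss; Graf et al., 2021).** Let $\mathcal B$ be the set of multisets of size $b$ over $[N]$, and let $B_y$ be the part of $B\in\mathcal B$ with label $y$. Then

$$\mathcal L_{\rm SC}(Z;Y)=-\sum_{B\in\mathcal B}\ \sum_{\substack{i\in B\\ |B_{y_i}|>1}}\frac1{|B_{y_i}|-1}\sum_{j\in B_{y_i}\setminus i}\log\frac{e^{\langle z_i,z_j\rangle}}{\sum_{k\in B\setminus i}e^{\langle z_i,z_k\rangle}} .$$

Sums count multiplicities, and $\setminus i$ removes one copy of $i$. We put $M_l=\sum_y|\{B\in\mathcal B:|B_y|=l\}|$.

**Definition 2 (Sharp configuration; Cohn & Kumar, 2007).** A finite subset of a sphere is a *$j$-design* if every polynomial of degree at most $j$ has the same mean on it as on the sphere. It is *sharp* if exactly $k$ inner products occur between its distinct points and it is a $(2k-1)$-design.

The next definition uses the numbers

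$$D(h,2k-1)=2\binom{h+k-2}{h-1},\qquad D(h,2k)=\binom{h+k-1}{h-1}+\binom{h+k-2}{h-1}.$$

**Definition 3 (Levenshtein distribution).** Let $h\ge2$ and $K\ge3$. The *degree* $m$ of $(h,K)$ is given by $D(h,m)<K\le D(h,m+1)$. Let $k=\lceil m/2\rceil$. The *Levenshtein distribution* $\nu_*$ is the probability measure with $k$ atoms $\alpha_1<\dots<\alpha_k$ in $(-1,1)$, and one further atom at $-1$ if $m$ is even, such that

$$\sigma(p)=\frac{p(1)}K+\frac{K-1}K\,\nu_*(p)\quad\text{for all polynomials } p \text{ of degree at most } m. \tag{1}$$

We write $s=\alpha_k$ for its largest atom.

Existence and uniqueness are due to Levenshtein (1998); see Boyvalenkov et al. (2016, §2.4).

**Remark 1.** The degree is $1$ for $K\le h+1$, it is $2$ for $h+2\le K\le 2h$, and it is $3$ for $2h<K\le h(h+3)/2$. Thus $h=128$, $K=1000$ has degree $3$.

Since batches are multisets, we also need a way of sampling with repetitions.

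**Definition 4 (Urn sequence; Blackwell & MacQueen, 1973).** Let $\theta=N-N/K$. An *urn sequence* $T_1,T_2,\dots$ with base $\nu$ is generated as follows. With probability $\theta/(\theta+i-1)$, the term $T_i$ is a fresh draw from $\nu$. Otherwise it copies a uniformly chosen earlier term.

## 3. Analysis

Theorem 2 of Graf et al. (2021) states that, for balanced labels and $b\ge3$,

$$\mathcal L_{\rm SC}(Z;Y)\ge\sum_{l=2}^b l\,M_l\log\Big(l-1+(b-l)\,e^{-K\rho^2/(K-1)}\Big). \tag{2}$$

Equality means collapse to a centered regular simplex, which is impossible for $K\ge h+2$. We treat the collapse in Section 3.1 and the arrangement of the classes in Section 3.2.

### 3.1. Class Collapse

A *transversal* $J=(J_1,\dots,J_K)$ selects one index $J_y$ from each class $y$. Let $Z^J$ be the configuration in which each $z_i$ is replaced by $z_{J_{y_i}}$.

**Theorem 1 (Collapse in every dimension).** *Let $h\ge1$, $K\ge2$, $b\ge3$, $\rho>0$, and let the class sizes be arbitrary. For a uniformly random transversal $J$,*

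$$\mathcal L_{\rm SC}(Z;Y)\ge\mathbb E\,\mathcal L_{\rm SC}(Z^J;Y),$$

*with equality if and only if $Z$ is constant on each class. In particular, every global minimizer is constant on each class.*

### 3.2. Class Geometry

The following is our main result.

**Theorem 2 (Supervised contrastive loss beyond the simplex).** *There is an absolute constant $C_0$ with the following property. Let $h\ge2$, $K\ge h+2$, $3\le b\le N$, and let $Y$ be balanced. Let $m$, $\nu_*$ and $s$ be as in Definition 3. Assume at least one of*

- **(H1)** $\ b\ge C_0^{\,m}\min\{K,e^{2\rho^2}\}$,
- **(H2)** $\ \rho^2(1-s)\ge C_0\,m$.

*Then every $Z\in(\mathbb S_\rho^{h-1})^N$ satisfies*

$$\mathcal L_{\rm SC}(Z;Y)\ge\sum_{l=2}^b l\,M_l\ \mathbb E\log\Big(l-1+\sum_{i=1}^{b-l}e^{\rho^2(T_i-1)}\Big), \tag{3}$$

*where $(T_i)$ is an urn sequence with base $\nu_*$. Equality holds if and only if there are distinct $\zeta_1,\dots,\zeta_K\in\mathbb S_\rho^{h-1}$ such that*

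- **(C1)** $\ z_i=\zeta_{y_i}$ *for all $i\in[N]$,*
- **(C2)** $\ \{\zeta_y\}_y$ *is a sharp configuration.*

**Remark 2.** By (1), the mean of $\nu_*$ is $-1/(K-1)$. In degree one, $\nu_*$ is a point mass and (3) is exactly (2). For $K\ge h+2$, it has at least two atoms. The logarithm in (3) is strictly convex in $(T_i)$ when $l<b$, so the right side of (3) is then *strictly larger* than that of (2).

The two hypotheses together leave out only a bounded range of $(b,\rho)$, and this range does not grow with the dimension at fixed degree.

**Corollary 1 (Dimension-free thresholds).** *In the setting of Theorem 2, its conclusion holds*

1. *for every $\rho>0$, if $b\ge\min\{C_0^{\,m}K,\ e^{5C_0m^3}\}$;*
2. *for every $b\in\{3,\dots,N\}$, if $\rho^2\ge2C_0m^3$.*

Under either condition, we obtain the minimal loss and a characterization of all minimizers for each pair $(h,K)$ that admits a sharp configuration. Some examples follow; Table 1 of Cohn & Kumar (2007) has more.

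| Configuration | $h$ | $K$ | $m$ |
|---|---|---|---|
| regular polygon | $2$ | any $K\ge4$ | $K-2$ |
| cross-polytope | any $h\ge2$ | $2h$ | $2$ |
| isotropic subspaces, $q$ a prime power | $q\frac{q^3+1}{q+1}$ | $(q+1)(q^3+1)$ | $3$ |
| icosahedron | $3$ | $12$ | $4$ |
| $E_8$ roots | $8$ | $240$ | $6$ |
| Leech minimal vectors | $24$ | $196560$ | $10$ |

In contrast to (2), the bound (3) is false without some hypothesis on $(b,\rho)$.

**Proposition 1 (Exponentially large batches are needed).** *There is an absolute constant $b_1$ with the following property. Let $h=2$, let $Y$ be balanced, and let $b_1\le b\le\min\{N,2^{K/2-3}\}$. For all sufficiently small $\rho$, collapse to the regular $K$-gon is not a local minimizer. Hence (3) fails.*

For large polygons, the batch size from which (3) holds at every temperature is therefore $2^{\Theta(m)}$.

**Proof Idea for Theorem 2.** After collapse, the loss of a class is a function of its *row*, the distribution of its inner products with the other classes. This function has the form $\mathbb E\log S$, where $S$ is the softmax denominator. We split it into $\log\mathbb ES$ and a fluctuation term.

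Linear programming bounds the arithmetic mean of the row energies from below. This is not enough, because the logarithm is concave. A weighted version bounds their *harmonic* mean, and that controls the first term. We then apply the harmonic bound to two opposite perturbations of the potential. This shows that a single excess $\mathcal E$ controls both the average and the mean square deviation from $\nu_*$ of every smooth row statistic, with no dependence on $K$. As a result, the fluctuation term costs only a small *multiple* of $\mathcal E$, which gives an exact bound. At low temperature, the small parameter comes from lowering the potential on $(s,1]$, where $\nu_*$ has no mass.

## 4. Related work

Most extensions of (2) concern imbalanced classes in large dimension. Behnia & Thrampoulidis (2024) study the full-batch loss for $h>K$. Vock et al. (2026) prove collapse and uniqueness for the optimal Gram matrix without a rank constraint. Nguyen et al. (2026) and Jeong et al. (2026) bound contrastive losses by functions of the class means, and the former determine the optimum for $h\ge K-1$ by a convex program. Class means generally leave the sphere. Theorem 1 uses class members instead, so it needs no spare dimension.

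For $K>h+1$, Wang & Isola (2020) obtain uniformity in the limit of infinitely many negatives. Jiang et al. (2024) describe cross-entropy minimizers in the zero temperature limit, and Alcala et al. (2026) develop this for $h+2\le K\le2h$. Closest to our setting, Cho et al. (2023) obtain the cross-polytope for a mini-batch contrastive loss under additional symmetry assumptions on the configuration. Theorem 2 makes no such assumption, covers all sharp configurations, and is exact at finite batch size and positive temperature.

Our tools come from coding theory. The linear programming method goes back to Delsarte et al. (1977) and Yudin (1992). Cohn & Kumar (2007) proved that sharp configurations minimize all absolutely monotone *pair* energies. Boyvalenkov et al. (2016) extended the bound to every cardinality, and Borodachov et al. (2024) to weighted codes. Lemma 4 below is their argument, in the Newton form of Cohn & Woo (2012). Lemma 5 combines the weighted bound with an idea of Leinster & Meckes (2016), namely that maximum diversity does not depend on its order. What we add is the passage from these pair inequalities to the many-body loss.

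## 5. Discussion

Of the two conclusions in the theorem of Graf et al., collapse holds in full generality. The optimality of the simplex extends to all sharp configurations, provided the batches are large enough or the temperature is low enough.

Several questions remain. We have not evaluated $C_0$, and the value produced by our proof is too large to certify common training settings. We do not determine the minimizers when both (H1) and (H2) fail. If no sharp configuration of size $K$ exists, (3) improves (2) but is not attained. For imbalanced labels we prove collapse only.

## References

- Alcala, J., Andreeva, R., Kobzar, V. A., Mixon, D. G., Na, S., Sule, S., and Xie, Y. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
- Behnia, T. and Thrampoulidis, C. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.
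- Blackwell, D. and MacQueen, J. B. Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1973.
- Borodachov, S., Boyvalenkov, P., Dragnev, P., Hardin, D., Saff, E., and Stoyanova, M. Energy bounds for weighted spherical codes and designs via linear programming. arXiv:2403.07457, 2024.
- Boyvalenkov, P., Dragnev, P., Hardin, D., Saff, E., and Stoyanova, M. Universal lower bounds for potential energy of spherical codes. *Constr. Approx.*, 2016. arXiv:1503.07228.
- Cho, J., et al. Mini-batch optimization of contrastive loss. arXiv:2307.05906, 2023.
- Cohn, H. and Kumar, A. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
- Cohn, H. and Woo, J. Three-point bounds for energy minimization. *J. Amer. Math. Soc.*, 2012.
- Delsarte, P., Goethals, J.-M., and Seidel, J. J. Spherical codes and designs. *Geom. Dedicata*, 1977.
- Graf, F., Hofer, C. D., Niethammer, M., and Kwitt, R. Dissecting supervised contrastive learning. *ICML*, 2021.
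- Jeong, J., Sohn, J., and Lee, K. Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039, 2026.
- Jiang, J., et al. Generalized neural collapse for a large number of classes. *ICML*, 2024.
- Khosla, P., et al. Supervised contrastive learning. *NeurIPS*, 2020.
- Leinster, T. and Meckes, M. W. Maximizing diversity in biology and beyond. *Entropy*, 2016.
- Levenshtein, V. I. Universal bounds for codes and designs. In *Handbook of Coding Theory*, 1998.
- Nguyen, T., Aeron, S., Brown, D. R., and Ishwar, P. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
- Szegő, G. *Orthogonal Polynomials*. AMS, 4th edition, 1975.
- Vock, R., Duchesnay, E., and Dufumier, B. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
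- Yudin, V. A. Minimum potential energy of a point system of charges. *Diskret. Mat.*, 1992.

---

# Supplementary Material

The letters $C,c$ denote positive absolute constants that may change between occurrences. They do not depend on $C_0$, which is chosen last. We write $\beta=\rho^2$ and $\operatorname{avg}=\frac1K\sum_{y\in[K]}$.

All proofs use the following form of the loss. Draw $B\in\mathcal B$ uniformly and order it at random as $(I_1,\dots,I_b)$. A sequence in which each index $i$ occurs $\mu_i$ times has probability

$$\frac{\prod_i\mu_i!}{N(N+1)\cdots(N+b-1)} . \tag{4}$$

This is Pólya's urn, started with one ball per index. Call $I_1$ the *anchor*. Among the other $b-1$ draws, $a$ are *positives*, with the label of the anchor, and $W=b-1-a$ are *negatives*. Let $\bar p$ be the mean inner product of $z_{I_1}$ with the positives. Then

$$\mathcal L_{\rm SC}(Z;Y)=b\,|\mathcal B|\ \mathbb E\Big[\mathbf 1_{a\ge1}\log\sum_{j=2}^b e^{\langle z_{I_1},z_{I_j}\rangle-\bar p}\Big]. \tag{5}$$

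## S1. Proofs for Section 3.2

In this section $Y$ is balanced, $K\ge4$ and $3\le b\le N$. We put $n=N/K$ and $d=m+1$. Unless stated otherwise, $a$ is conditioned on $a\ge1$.

### S1.1. Definitions

**Rows.** For unit vectors $v_1,\dots,v_K$, let $t_{yy'}=\langle v_y,v_{y'}\rangle$. The row $\nu_y$ is the empirical distribution of the $K-1$ numbers $t_{yy'}$ with $y'\neq y$.

**Potential.** If (H2) fails, let $x(t)=e^{\beta(t-1)}$ and $\eta=1$. If (H2) holds, let $\Delta=\beta(1-s)$, $\eta=16^de^{-\Delta/2}$ and

$$x(t)=\begin{cases}e^{\beta(t-1)},&-1\le t\le s,\\[2pt] e^{-\Delta}\sum_{j=0}^d\beta^j(t-s)^j/j!,& s\le t\le 1.\end{cases}$$

In both cases $x\in C^d[-1,1]$, and its derivatives of orders $0,\dots,d$ are positive. Moreover $e^{-2\beta}\le x(t)\le e^{\beta(t-1)}$, with equality on the right at all atoms of $\nu_*$. For $g\in C^d[-1,1]$ we set

$$\|g\|=\max_{0\le j\le d}\ \sup_t\ |g^{(j)}(t)|/x^{(j)}(t).$$

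**Parameters.** Let

$$\varepsilon=2C_0^{-m},\quad \lambda=1+\frac b{K-1},\quad \Gamma=\max\Big\{1,\frac\lambda a\Big\},\quad \kappa_0=\frac{x(1)}{K-1},\quad \kappa_1=\frac\lambda b .$$

Note that $\kappa_0\le1/(K-1)\le\kappa_1$ and $a/W\ge\kappa_1/\Gamma$.

**Auxiliary functions.** For an urn sequence with base $\nu$, independent of $a$, put $S=a+\sum_{i\le W}x(T_i)$ and

$$\Phi(\nu)=\mathbb E\log S,\qquad \Lambda(\nu)=a+W\nu(x),\qquad \Psi_a(\nu)=\mathbb E[\log S\mid a]-\log\Lambda(\nu).$$

Since $\Lambda(\nu)=\mathbb E[S\mid a]$, we have $\Psi_a\le0$. Finally, let

$$F(\kappa)=\operatorname{avg}\log\frac{\kappa+\nu_y(x)}{\kappa+\nu_*(x)},\qquad F(\infty)=0,\qquad \mathcal E=F(\kappa_1).$$

**Blocks.** Group the positions $1,\dots,W$ by the fresh draw from which they descend. This is the exchangeable Ewens partition, and its law does not depend on $\nu$. Given the partition, the values of the blocks are independent with law $\nu$. If $W\ge1$, we mark two independent uniform positions and call the sizes of their blocks $w$ and $w'$.

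### S1.2. Proof of Theorem 2

We give the main steps first. The lemmas are proved in Section S1.3.

**(Step 1)** By Theorem 1, a configuration that is not collapsed has strictly larger loss than some collapsed one. We may therefore assume $z_i=\rho v_{y_i}$ for all $i$.

**(Step 2)** By Lemma 1 and $x(t)\le e^{\beta(t-1)}$,

$$\mathcal L_{\rm SC}(Z;Y)\ge\Big(\sum_{l=2}^b l M_l\Big)\operatorname{avg}\Phi(\nu_y).$$

The right side of (3) equals $(\sum_{l=2}^b lM_l)\,\Phi(\nu_*)$.

**(Step 3)** The definitions give

$$\operatorname{avg}\Phi(\nu_y)-\Phi(\nu_*)=\mathbb E\,F(a/W)+\mathbb E\operatorname{avg}\big[\Psi_a(\nu_y)-\Psi_a(\nu_*)\big].$$

Lemma 6 shows $\mathcal E\ge0$. By Lemma 7, the first term is at least $(c-C\sqrt\varepsilon)\,\mathcal E$.

**(Step 4)** Lemma 2(a) gives $\mathbb E\,\Gamma^{j+2}\le C^{dj}$ for $1\le j\le2d$. By Lemma 9, the second term is therefore at least

$$-C\Big(\sqrt\varepsilon+\sum_{j=1}^{2d}(C^d\varepsilon)^j\Big)\mathcal E .$$

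Since $d\le2m$, we have $C^d\varepsilon\le2(C^2/C_0)^m$. For a sufficiently large absolute $C_0$ it follows that

$$\operatorname{avg}\Phi(\nu_y)-\Phi(\nu_*)\ge c\,\mathcal E\ge0 .$$

This proves (3).

**(Step 5)** Equality in (3) forces $\mathcal E=0$. Then $\nu_y(x)=\nu_*(x)$ for all $y$ by Lemma 6, and the $v_y$ form a sharp configuration by Lemma 4(b). Conversely, a sharp configuration has $\nu_y=\nu_*$ for all $y$ by Lemma 4(b), so Lemma 1 gives equality. ∎

### S1.3. Technical lemmas

**Lemma 1 (Collapsed loss).** *If $z_i=\rho v_{y_i}$ for all $i$, then $\mathcal L_{\rm SC}(Z;Y)$ is the average over $y$ of the right side of (3), with base $\nu_y$ in place of $\nu_*$. Moreover, $\mathbb P(a=l-1)$ is proportional to $lM_l$.*

*Proof.* Before conditioning, counting anchors gives $b|\mathcal B|\,\mathbb P(a=l-1)=lM_l$. By balance, the label $y$ of the anchor is uniform and independent of $a$. Given $y$ and the positions of the positives, (4) shows that the negatives follow Pólya's urn on the $\theta$ indices outside class $y$. So the $i$-th negative is a fresh uniform index with probability $\theta/(\theta+i-1)$, and otherwise copies a uniform earlier negative. The inner product of $v_y$ with the class vector of a fresh index has law $\nu_y$. Now use (5) with $\bar p=\beta$. ∎

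**Lemma 2 (Batch counts).** *For all integers $j\ge1$:*

- (a) $\mathbb E\,\Gamma^j\le(Cj)^j$.
- (b) $\mathbb P(a/W\le60\kappa_1)\ge1/3$.
- (c) $\mathbb P\big(\frac a{b-1}<\frac5{8(K-1)}\big)\le CK/b$.
- (d) $\mathbb E[w^j\mid a]\le(Cj)^j$ *whenever $W\ge1$.*

*Proof.* Let $M=b-1$, and let $\mathbb P_0,\mathbb E_0$ refer to the unconditioned law. Under it, $a$ is beta-binomial with $M$ trials and parameters $(n+1,N-n)$. Its mean is $\mu=M\frac{n+1}{N+1}\ge M/K$, and its variance is at most $\mu\frac{N+1+M}{N+2}\le2\mu$.

Parts (a) and (c) are trivial for $b\le K$, so let $b>K$. Given the past, each draw is positive with probability at least $1/(2K)$. Thus $a$ dominates a binomial variable with parameters $(M,1/(2K))$, and $\mathbb P_0(a\ge1)\ge1/3$. Also,

$$\mathbb E_0\big[a^{-j}\mathbf 1_{a\ge1}\big]\le\mathbb E_0\frac{(j+1)!}{(a+1)\cdots(a+j)}\le(j+1)!\,(2K/M)^j .$$

As $\lambda\le3M/K$, this gives (a). The event in (c) implies $a<\frac56\mu$, because $K\ge4$. Chebyshev's inequality gives (c).

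For (b), the Cauchy–Schwarz inequality yields

$$\mathbb Ea\le\frac{\mathbb E_0a^2}{\mathbb E_0a}=1+(b-2)p,\qquad p=\frac{n+2}{N+2}\le\min\Big\{\frac12,\frac3K\Big\}.$$

By Markov's inequality, $a-1\le\frac32(b-2)p$ with probability at least $1/3$. On this event $W\ge(b-2)/4\ge b/12$ and $a\le5\lambda$.

For (d), any $j$ specified other positions all lie in the block of the first marked position with probability $j!/((\theta+1)\cdots(\theta+j))$. Hence $\mathbb E[\binom{w-1}j\mid a]\le(W/\theta)^j\le2^j$. Summing with weights $4^{-j}$ gives $\mathbb E[(5/4)^{w-1}\mid a]\le2$, which implies (d). ∎

**Lemma 3 (The potential).** *Assume (H1) or (H2), with $C_0$ large.*

- (a) $x\le\eta\le1$, *and $\eta/\Lambda(\nu)\le\Gamma\varepsilon$ for every $\nu$. Under (H2), $\eta\le\varepsilon$.*
- (b) *For $\omega>0$, the function $g_\omega=x-(1-e^{-\omega x})/\omega$ satisfies $\|g_\omega\|\le2\sum_{j=1}^d(2^d\eta\omega)^j$.*

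*Proof.* We first show $x\le\eta$ and

$$x^{(k_1)}\cdots x^{(k_j)}\le\eta^{j-1}x^{(k_1+\dots+k_j)}\qquad(k_1+\dots+k_j\le d). \tag{6}$$

Both are clear if (H2) fails. Under (H2) they are clear on $[-1,s]$, where $x\le e^{-\Delta}\le\eta$. On $[s,1]$ we have, for $k\le d$,

$$e^{-\Delta}\le\beta^{-k}x^{(k)}\le\eta_0:=e^{-\Delta}\sum_{i\le d}\Delta^i/i!\le4^de^{-3\Delta/4}.$$

Both claims follow there from $\eta_0\le\eta_0^2e^\Delta\le\eta$.

(a) Under (H2), $\eta\le(256e^{-C_0/2})^m\le\varepsilon\le1$ and $\Lambda\ge1$. Otherwise (H1) holds, $\eta=1$, and

$$\Lambda\ge\max\{\lambda/\Gamma,\ (b-1)e^{-2\beta}\}\ge C_0^m/(2\Gamma).$$

(b) Write $g_\omega=G(x)$. On $[0,\eta]$ we have $0\le G(z)\le\omega\eta z$, $0\le G'\le\omega\eta$, and $|G^{(j)}|\le\omega^{j-1}$ for $j\ge2$. A set of at most $d$ elements has at most $j^d\le2^{d(j-1)}$ partitions into $j$ parts. Faà di Bruno's formula and (6) give

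$$\|g_\omega\|\le\omega\eta+\sum_{j=2}^d(2^d\eta\omega)^{j-1}.\qquad∎$$

A polynomial $p$ is *positive definite* if $p(\langle\cdot,\cdot\rangle)$ is a positive semidefinite kernel on $\mathbb S^{h-1}$. Equivalently, its Gegenbauer coefficients are nonnegative. This property is preserved by products and by subtracting the constant coefficient $\sigma(p)$.

The next lemma uses three published facts. Let $p_0,p_1,\dots$ be the monic orthogonal polynomials of $(1-t)\,d\sigma$ if $m$ is odd, and of $(1-t^2)\,d\sigma$ if $m$ is even. Let $k=\lceil m/2\rceil$.

- **(F1)** The atoms $\alpha_1,\dots,\alpha_k$ are the zeros of $p_k+\gamma p_{k-1}$ for some $\gamma$. The atom $s$ exceeds the largest zero of $p_{k-1}$ and is at most that of $p_k$, so $\gamma\ge0$. In both parities, $s$ is at most the largest zero of the $k$-th orthogonal polynomial of $(1-t^2)\,d\sigma$ (Boyvalenkov et al., 2016, §§2.3–2.4).
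- **(F2)** If $\alpha_1<\dots<\alpha_k$ are the zeros of $p_k+\gamma p_{k-1}$ and $i<k$, then $\prod_{j\le i}(t-\alpha_j)$ is a nonnegative combination of $p_0,\dots,p_i$ (Cohn & Kumar, 2007, Theorem 3.1).
- **(F3)** A sharp configuration of $K$ points satisfies $\operatorname{avg}\nu_y(g)=\nu_*(g)$ for every absolutely monotone $g$ (Boyvalenkov et al., 2016, Remark 3.3).

**Lemma 4 (Linear programming).** *Let $g\in C^d[-1,1]$ with $g^{(j)}\ge0$ for $1\le j\le d$.*

- (a) *There is a polynomial $p$ of degree at most $m$ such that $p\le g$ on $[-1,1]$, $\nu_*(p)=\nu_*(g)$, and $p-\sigma(p)$ is positive definite.*
- (b) *If these derivatives are strictly positive, the following are equivalent:* (i) $\operatorname{avg}\nu_y(g)=\nu_*(g)$; (ii) *$\nu_y=\nu_*$ for all $y$;* (iii) *the $v_y$ are distinct and form a sharp configuration.*

*Proof.* (a) Each $p_j$ is positive definite. For odd $m$, the Christoffel–Darboux formula writes it as a positive combination of Gegenbauer polynomials. For even $m$, it is a Gegenbauer polynomial of the larger sphere $\mathbb S^{h+1}$. By (F1) and (F2), $f_i=\prod_{j\le i}(t-\alpha_j)$ is thus positive definite for $0\le i\le k$.

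Let $p$ be the Hermite interpolant of $g$ at $\alpha_1,\alpha_1,\dots,\alpha_k,\alpha_k$, followed by $-1$ if $m$ is even. These are $d$ nodes. Newton's formula reads $p=\sum_{j=0}^m\gamma_jq_j$ with $q_j=f_{\lfloor j/2\rfloor}f_{\lceil j/2\rceil}$, where $\gamma_j$ is a value of $g^{(j)}/j!$. Hence $p-\sigma(p)$ is positive definite. The error $g(t)-p(t)$ is a value of $g^{(d)}/d!$ times $f_k(t)^2$ for odd $m$, or times $(1+t)f_k(t)^2$ for even $m$. It is nonnegative and vanishes at the atoms of $\nu_*$.

(b) By (1),

$$\operatorname{avg}\nu_y(g)-\nu_*(g)=\operatorname{avg}\nu_y(g-p)+\sum_{j=1}^m\frac{\gamma_j}{K(K-1)}\sum_{y,y'}\big(q_j(t_{yy'})-\sigma(q_j)\big).$$

The first term and each of the $m$ double sums are nonnegative, so under (i) they all vanish. Then every $t_{yy'}$ with $y\ne y'$ is an atom of $\nu_*$, so the points are distinct. They also form an $m$-design, since the $q_j$ span the polynomials of degree at most $m$. Each $\nu_y$ therefore satisfies (1). As there are at most $m+1$ atoms, this gives (ii).

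Assume (ii). By (1), the points form an $m$-design. For odd $m$, this is a $(2k-1)$-design with $k$ inner products. For even $m$, it is antipodal, hence a $(2k+1)$-design, with $k+1$ inner products. This gives (iii).

Finally, (iii) implies (i) for the function $e^t$ by (F3). It therefore implies (ii), and (ii) implies (i) for every $g$. ∎

**Lemma 5 (Harmonic mean of the rows).** *Let $g\in C^d[-1,1]$ with $g^{(j)}\ge0$ for $0\le j\le d$. If $\kappa>0$ and $\kappa\ge g(1)/(K-1)$, then*

$$\operatorname{avg}\frac{\kappa+\nu_*(g)}{\kappa+\nu_y(g)}\le1 .$$

*Proof.* Let $c_y=1/(\kappa+\nu_y(g))$, and take $p$ from Lemma 4. We use $c_y^2+c_{y'}^2\ge2c_yc_{y'}$, then $g\ge p$, then positive definiteness together with $(K-1)\kappa\ge p(1)$:

$$\begin{aligned}(K-1)\sum_yc_y&=(K-1)\kappa\sum_yc_y^2+\sum_{y\ne y'}c_y^2\,g(t_{yy'})\\&\ge\big((K-1)\kappa-p(1)\big)\sum_yc_y^2+\sum_{y,y'}c_yc_{y'}\,p(t_{yy'})\\&\ge\Big(\frac{(K-1)\kappa-p(1)}K+\sigma(p)\Big)\Big(\sum_yc_y\Big)^2 .\end{aligned}$$

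By (1), the first factor in the last line equals $\frac{K-1}K(\kappa+\nu_*(g))$. ∎

We now introduce

$$R=\kappa_1+\nu_*(x),\qquad u_y=\frac{\kappa_1+\nu_y(x)}R,\qquad \delta_y=\nu_y-\nu_* ,$$

so that $\mathcal E=\operatorname{avg}\log u_y$. A class is *typical* if $u_y\in[\frac12,2]$. We write $\operatorname{avg}'=\frac1K\sum_{y\text{ typical}}$.

**Lemma 6 (Stability of the rows).** *We have $\mathcal E\ge0$, with equality only if all $u_y=1$. Moreover,*

$$\frac1K\sum_{y\text{ not typical}}\big(1+|\log u_y|\big)\le C\mathcal E, \tag{7}$$

*and every $g\in C^d[-1,1]$ satisfies*

$$\big|\operatorname{avg}'\delta_y(g)\big|\le C\|g\|R\,\mathcal E,\qquad \operatorname{avg}'\delta_y(g)^2\le C\|g\|^2R^2\,\mathcal E . \tag{8}$$

*Proof.* Let $\varphi(u)=\log u+1/u-1\ge0$. Lemma 5 gives $\operatorname{avg}1/u_y\le1$, so $\operatorname{avg}\varphi(u_y)\le\mathcal E$. Now $\varphi(u)\ge c(u-1)^2$ on $[\frac12,2]$, and $\varphi(u)\ge c(1+|\log u|)$ elsewhere. This proves the first claim and (7). On $[\frac12,2]$ we also have $u-1\le\log u+C\varphi(u)$. Together with (7), this yields

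$$\operatorname{avg}'(u_y-1)\le C\mathcal E. \tag{9}$$

For (8), assume $\|g\|\le1$. Put $g^\pm=x\pm g/2$ and $\kappa^\pm=\kappa_1g^\pm(1)/x(1)$. Both pairs satisfy the hypotheses of Lemma 5. Define

$$R^\pm=\kappa^\pm+\nu_*(g^\pm),\qquad R_y^\pm=\kappa^\pm+\nu_y(g^\pm),\qquad e_y^\pm=R_y^\pm-R^\pm .$$

Then $R^\pm\le\frac32R$, and $R_y^\pm\le3R$ for typical $y$. Lemma 5 says that the numbers

$$R^\pm\big(1-R^\pm/R_y^\pm\big)=e_y^\pm-(e_y^\pm)^2/R_y^\pm$$

have nonnegative average. Each of them is at most $\frac32R$. Removing the classes that are not typical, by (7), we get

$$0\le\frac1{3R}\operatorname{avg}'(e_y^\pm)^2\le\operatorname{avg}'e_y^\pm+CR\,\mathcal E. \tag{10}$$

On the other hand, $e_y^++e_y^-=2R(u_y-1)$. So (9) bounds the sum of the two numbers $\operatorname{avg}'e_y^\pm$ from above by $CR\mathcal E$, while (10) bounds each from below by $-CR\mathcal E$. Hence $|\operatorname{avg}'e_y^\pm|\le CR\mathcal E$, and then (10) gives $\operatorname{avg}'(e_y^\pm)^2\le CR^2\mathcal E$. Since $\delta_y(g)=e_y^+-e_y^-$, (8) follows. ∎

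**Lemma 7 (Main term).** *Under (H1) or (H2), with $C_0$ large, $\mathbb E\,F(a/W)\ge(c-C\sqrt\varepsilon)\,\mathcal E$.*

*Proof.* Let $\kappa_-=\max\{0,(\kappa_0-e^{-2\beta})/2\}$. We first bound $F$ pointwise.

*Large $\kappa$.* Let $\kappa\ge\kappa_-$ and $X\ge e^{-2\beta}$. As a function of $v=1/(\kappa_0+X)$, the quantity $\log(\kappa+X)$ is decreasing, with second derivative

$$\frac1{v^2}\Big(1-\frac{(\kappa_0-\kappa)^2}{(\kappa+X)^2}\Big)\ge0 .$$

Jensen's inequality and Lemma 5, applied to $x$ and $\kappa_0$, give $F(\kappa)\ge0$.

For every real $e$, the function $z\mapsto z\log(1+e/z)$ is nondecreasing and concave on $z>\max\{0,-e\}$. So $(\kappa+\nu_*(x))F(\kappa)$ is nondecreasing and concave in $\kappa$. Comparing with its values at $\kappa_-$ and $\kappa_1$ gives

$$F(\kappa)\ge\min\Big\{1,\frac{\kappa-\kappa_-}{\kappa_1}\Big\}\min\Big\{1,\frac{\kappa_1}\kappa\Big\}\,\mathcal E\qquad(\kappa\ge\kappa_-). \tag{11}$$

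*Small $\kappa$.* Let $\kappa_1/\Gamma\le\kappa\le\kappa_1$. For typical $y$, both $\kappa+\nu_y(x)$ and $\kappa+\nu_*(x)$ are at least $R/(2\Gamma)$. By Taylor's formula, the $y$-th logarithm in $F(\kappa)$ is at least

$$\frac{\delta_y(x)}{\kappa+\nu_*(x)}-\frac{2\Gamma^2\delta_y(x)^2}{R^2}.$$

For the other classes it is at least $\log u_y-\log\Gamma$. By (7) and (8),

$$F(\kappa)\ge-C\Gamma^2\mathcal E . \tag{12}$$

*Averaging over $a$.* Let $\Omega=\{a/W<\frac54\kappa_-\}$. We claim $\mathbb P(\Omega)\le C\varepsilon$.

- Under (H2), $\kappa_-\le\eta\kappa_1/2$. So $\Omega$ implies $\Gamma\ge1/\eta\ge1/\varepsilon$, and Lemma 2(a) applies.
- Under (H1) with $K-1\ge e^{2\beta}$, we have $\kappa_-=0$ and $\Omega$ is empty.
- Under (H1) with $K-1<e^{2\beta}$, we have $K/b\le\varepsilon$ and $\kappa_-\le\frac1{2(K-1)}$. So Lemma 2(c) applies.

On $\Omega$ we may use (12). By Cauchy–Schwarz and Lemma 2(a), this event contributes at least $-C\sqrt\varepsilon\,\mathcal E$. Outside $\Omega$, we have $F(a/W)\ge0$.

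Let $\Omega'$ be the event of Lemma 2(b) with $\Omega$ removed. Then $\mathbb P(\Omega')\ge1/4$ for large $C_0$. On $\Omega'$ we have $a/W-\kappa_-\ge\kappa_1/(5\Gamma)$, so (11) gives $F(a/W)\ge\mathcal E/(300\Gamma)$. Finally, $\mathbb E[\mathbf 1_{\Omega'}/\Gamma]\ge\mathbb P(\Omega')^2/\mathbb E\Gamma\ge c$. ∎

In the last two lemmas $a\ge1$ is fixed, and all expectations are conditional on it. Let $S_0=S$. Let $S_1$ be $S$ without the terms in the block of the first marked position, and let $S_2$ be $S$ without the terms in either marked block.

**Lemma 8 (Negative moments).** *Let $W\ge1$, $\xi\in[0,1]$ and $S'\in\{S_0,S_1,S_2\}$. With $r$ the number of blocks, put*

$$Q(\omega)=\exp\big(-\omega a-(r-2)_+\,\xi\,(1-e^{-\omega})\big).$$

- (a) *If $\nu(x)\ge\xi$, the mean of $e^{-\omega S'}$, given the partition and the marks, is at most $Q(\omega)$.*
- (b) *For integers $i,i'\ge0$ and $j\ge\max\{1,i+i'\}$,*
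$$\mathbb E\Big[w^iw'^{\,i'}\int_0^\infty\omega^{j-1}Q(\omega)\,d\omega\Big]\le(Cj)^{4j}(a+W\xi)^{-j}.$$
- (c) *For $j\in\{1,2\}$ and $\Lambda=\Lambda(\nu)$, we have $\big|\Lambda^j\,\mathbb E\,S'^{-j}-1\big|\le C\sqrt{\eta/\Lambda}$.*

*Proof.* (a) At least $(r-2)_+$ independent blocks remain in $S'$. Since $0\le x\le1$, each contributes a factor of at most $\nu(e^{-\omega x})\le1-(1-e^{-\omega})\xi$.

(b) Let $A=a+(r-2)_+\xi$. Then $Q\le e^{-\omega A/2}$ for $\omega\le1$, and $Q\le e^{-(\omega+A)/2}$ for $\omega\ge1$. The integral is thus at most

$$2^j(j-1)!\,\big(A^{-j}+e^{-A/2}\big)\le(Cj)^{2j}A^{-j}.$$

Next, $3A\ge a+r\xi\ge(r/W)(a+W\xi)$. By Cauchy–Schwarz, $W/r$ is at most the mean of $w$ given the partition. Hölder's inequality and Lemma 2(d) therefore give

$$\mathbb E\big[w^iw'^{\,i'}(W/r)^j\big]\le\mathbb E\,w^{2j}\le(Cj)^{2j}.$$

(c) We have $\mathbb E(S-\Lambda)^2=W\,\mathbb Ew\,\operatorname{Var}_\nu(x)\le C\eta\Lambda$ and $|S-S'|\le\eta(w+w')$. As $\eta\le1\le\Lambda$, it follows that $\mathbb E(S'-\Lambda)^2\le C\eta\Lambda$. Parts (a) and (b), with $\xi=\nu(x)$, give $\mathbb E(\Lambda/S')^4\le C$. Now apply Cauchy–Schwarz to

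$$\Big|\frac{\Lambda^j}{S'^j}-1\Big|\le\frac{|S'-\Lambda|}\Lambda\Big(\frac\Lambda{S'}+\frac{\Lambda^2}{S'^2}\Big).\qquad∎$$

**Lemma 9 (Fluctuation term).** *Under (H1) or (H2), with $C_0$ large,*

$$\operatorname{avg}\big[\Psi_a(\nu_y)-\Psi_a(\nu_*)\big]\ge-C\,\Gamma^2\,\Theta\,\mathcal E,\qquad\Theta=\sqrt{\Gamma\varepsilon}+\sum_{j=1}^{2d}(C^d\Gamma\varepsilon)^j .$$

*Proof.* If $W=0$, then $\Psi_a=0$. Let $W\ge1$. By Lemmas 8(c) and 3(a), every $\nu$ satisfies

$$0\ge\Psi_a(\nu)\ge\mathbb E(1-\Lambda/S)\ge-C\sqrt{\Gamma\varepsilon}.$$

With (7), this handles the classes that are not typical.

Let $\xi$ be the least of $\nu_*(x)$ and the values $\nu_y(x)$ of the typical classes, and put $\Lambda_\xi=a+W\xi$. We have $a/W+\xi\ge(\kappa_1+\xi)/\Gamma\ge R/(2\Gamma)$. Together with Lemma 3(a), this gives

$$WR/\Lambda_\xi\le2\Gamma,\qquad\eta/\Lambda_\xi\le\Gamma\varepsilon. \tag{13}$$

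Take $Q$ from Lemma 8 for this $\xi$. Insert Lemma 3(b) into Lemma 8(b), and note that $(C(j+2))^{4(j+2)}\le C^{dj}$ for $1\le j\le2d$, with a larger $C$ on the right. We obtain

$$\mathbb E\int_0^\infty Q\,\|g_{\omega w}\|\,d\omega\le\frac\Theta{\Lambda_\xi}, \tag{14}$$

$$\mathbb E\int_0^\infty\omega\, Q\,\big(\|g_{\omega w}\|+\|g_{\omega w'}\|+\|g_{\omega w}\|\,\|g_{\omega w'}\|\big)\,d\omega\le\frac\Theta{\Lambda_\xi^2}. \tag{15}$$

For typical $y$, let $\psi_y(\gamma)=\Psi_a(\nu_*+\gamma\delta_y)$ for $0\le\gamma\le1$. All measures on this segment have $\nu(x)\ge\xi$. Given the partition, $\mathbb E\log S$ is linear in the law of each block value, so we can differentiate block by block. We use

$$\log z=\int_0^\infty\big(e^{-\omega}-e^{-\omega z}\big)\frac{d\omega}\omega,\qquad -\delta_y(e^{-\omega wx})=\omega w\,\delta_y(x-g_{\omega w}),$$

where the second identity holds because $\delta_y$ has total mass zero. A sum over blocks, weighted by their sizes, is $W$ times an expectation over a marked position. Hence

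$$\psi_y'=W\,\mathbb E\int_0^\infty e^{-\omega S_1}\,\delta_y(x-g_{\omega w})\,d\omega-\frac{W\delta_y(x)}\Lambda,$$

$$\psi_y''=-W^2\,\mathbb E\Big[\mathbf 1_{\neq}\int_0^\infty\omega\, e^{-\omega S_2}\,\delta_y(x-g_{\omega w})\,\delta_y(x-g_{\omega w'})\,d\omega\Big]+\frac{W^2\delta_y(x)^2}{\Lambda^2}.$$

Here $\mathbf 1_{\ne}$ indicates that the two marks lie in different blocks, and $S_1,S_2,\Lambda$ refer to the base $\nu_*+\gamma\delta_y$.

At $\gamma=0$ this base does not depend on $y$. We may therefore apply $\operatorname{avg}'$ inside the expectation before taking absolute values. By (8), Lemma 8, (13) and (14),

$$\big|\operatorname{avg}'\psi_y'(0)\big|\le CWR\,\mathcal E\,\Big(\big|\mathbb ES_1^{-1}-\Lambda^{-1}\big|+\frac\Theta{\Lambda_\xi}\Big)\le C\,\Gamma\,\Theta\,\mathcal E .$$

In $-\psi_y''$, expand the product. The terms with $\delta_y(x)^2$ add up to at most $W^2\delta_y(x)^2(\mathbb ES_2^{-2}-\Lambda^{-2})$. Lemma 8(a) and (c) now give, uniformly in $\gamma$,

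$$-\psi_y''\le C\sqrt{\Gamma\varepsilon}\,\frac{W^2\delta_y(x)^2}{\Lambda_\xi^2}+W^2\,\mathbb E\int_0^\infty\omega\,Q\,H_y\,d\omega,$$

where

$$H_y=|\delta_y(x)\,\delta_y(g_{\omega w})|+|\delta_y(x)\,\delta_y(g_{\omega w'})|+|\delta_y(g_{\omega w})\,\delta_y(g_{\omega w'})| .$$

The joint law of $Q,w,w'$ does not depend on $y$. Apply $\operatorname{avg}'$, then Cauchy–Schwarz and the second bound in (8). With (13) and (15), we find

$$\operatorname{avg}'\sup_\gamma(-\psi_y'')\le C\,\Gamma^2\,\Theta\,\mathcal E .$$

The lemma follows from $\psi_y(1)-\psi_y(0)\ge\psi_y'(0)-\frac12\sup_\gamma(-\psi_y'')$. ∎

### S1.4. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* By (F1), $s$ is at most the largest zero of the Gegenbauer polynomial $C_k^{(h/2)}$. This zero does not increase with $h$ (Szegő, 1975, §6.21), and it equals $\cos\frac\pi{k+1}$ at $h=2$. Hence $1-s\ge2/(k+1)^2\ge1/(2m^2)$.

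If $\rho^2\ge2C_0m^3$, then (H2) holds. Otherwise $C_0^me^{2\rho^2}\le e^{5C_0m^3}$, so the condition in part 1 implies (H1). ∎

*Proof of Proposition 1.* Choose $k$ with $4b\le2^k<8b$, so that $k<K/2$. Put $M=b-1$. By Lemma 1, for small $\beta$ the collapsed loss is a positive multiple of

$$\log M-\beta+\sum_{j\ge1}\frac{\beta^j}{j!}\operatorname{avg}U_j(\nu_y).$$

Here $U_j(\nu)$ is the expected $j$-th cumulant of the empirical distribution of the $M$ numbers $1,\dots,1,T_1,\dots,T_W$. This cumulant is a polynomial of degree at most $j$ in the block values. So $U_j$ is a polynomial in $\nu(t),\dots,\nu(t^j)$, and $\nu(t^j)$ appears only in a linear term. The coefficient of that term is

$$c_j=\mathbb E\sum_{\text{blocks }V}\chi_j\Big(\frac{|V|}M\Big),\qquad\chi_j(p)=\sum_{i=1}^j(-1)^{i-1}(i-1)!\,{j\brace i}\,p^i ,$$

where $\chi_j(p)$ is the $j$-th cumulant of a Bernoulli variable with mean $p$, and ${j\brace i}$ is a Stirling number of the second kind.

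We show $c_k<0$. In terms of the marked block, $c_k=\mathbb E[\frac WM\,\chi_k(p)/p]$ with $p=w/M$. Moreover,

$$\chi_k(p)/p\le1-(2^{k-1}-1)\,p+\sum_{i=3}^ki^kp^{i-1}.$$

The first two terms add up to at most $-1$, because $p\ge1/M$. For $i\ge3$ we have $i^k\le3^{k(i-1)/2}\le(8b)^{4(i-1)/5}$. By Lemma 2(d), the mean of the remaining sum, given $a$, is at most $\sum_{i\ge3}(Ckb^{-1/5})^{i-1}$. This is less than $1$ once $b\ge b_1$. Thus $c_k<0$.

Now place class $y$ at the angle $\phi_y=2\pi y/K+\gamma\cos(2\pi ky/K)$, and let $P_j=\sum_ye^{\mathrm ij\phi_y}$. Since $k<K/2$, we have

$$P_j=O(\gamma^2)\quad(1\le j<k),\qquad P_k=\mathrm ikK\gamma/2+O(\gamma^2).$$

The row sum $\sum_{y'}\cos j(\phi_y-\phi_{y'})$ equals $\operatorname{Re}(e^{\mathrm ij\phi_y}\overline{P_j})$, and its average over $y$ is $|P_j|^2/K$. So for $j<k$, each moment $\nu_y(t^j)$ changes by $O(\gamma^2)$, while its average changes by $O(\gamma^4)$. The average of $\nu_y(t^k)$ changes by $A\gamma^2+O(\gamma^3)$ for some $A>0$.

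All rows agree at $\gamma=0$. Hence the average of any polynomial in the moments of order below $k$ changes by $O(\gamma^4)$. The series above is analytic in $(\beta,\gamma)$ near $(0,0)$, so its second derivative in $\gamma$ at $\gamma=0$ is

$$2Ac_k\beta^k/k!+O(\beta^{k+1}).$$

This is negative for small $\beta>0$, and the regular $K$-gon is not a local minimizer. By Lemmas 1 and 4(b), its loss equals the right side of (3). Therefore (3) fails. ∎

## S2. Proofs for Section 3.1

This section uses only (4) and (5), and the class sizes are arbitrary.

*Proof of Theorem 1.* Fix an ordered batch with $a\ge1$. By Jensen's inequality, the positives contribute at least $a$ to the sum in (5). Since $\bar p\le\beta$, the logarithm in (5) is at least

$$\log\Big(a+\sum_{j\text{ negative}}e^{\langle z_{I_1},z_{I_j}\rangle-\beta}\Big). \tag{16}$$

The inequality is strict if $\bar p<\beta$ and $W\ge1$.

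Let $y$ be the label of the anchor, and build a transversal $J$ as follows. Put $J_y=I_1$. For each other class that occurs in the batch, take the index at a uniformly chosen position of that class. For each absent class, take a uniform member. By concavity of the logarithm, (16) is at least the mean, over these choices, of

$$\log\Big(a+\sum_{y'\ne y}|B_{y'}|\,e^{\langle z_{J_y},z_{J_{y'}}\rangle-\beta}\Big). \tag{17}$$

Expression (17) is the logarithm in (5) for the configuration $Z^J$. For fixed $J$, it depends on the batch only through its sequence of labels.

By (4), the joint law of the label sequence and $J$ is invariant under permutations of the indices within each class. These permutations fix the label sequence and act transitively on transversals. So $J$ is uniform and independent of the label sequence. Taking expectations in (5) proves the inequality.

If $Z$ is constant on each class, then $Z^J=Z$ and equality holds. Otherwise, choose $i,i'$ in one class with $z_i\ne z_{i'}$, and $j$ in another class. The batch $(i,i',j,\dots,j)$ has positive probability, with $\bar p<\beta$ and $W=b-2\ge1$. The inequality is then strict, so some $Z^J$ has smaller loss than $Z$. ∎
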